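\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert_\lambda}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof of Convergence for Policy Evaluation in Joint MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint iterative policy evaluation (JIPE) computes mixed moments of the returns of several actions in a joint Markov decision process. Kaya, Ghasemi and Hashemi showed that its second-order version converges geometrically under exact updates and almost surely under sampled, asynchronous updates. Their argument relies on Banach's theorem, a noise-growth lemma and a general theorem of stochastic approximation. We prove both guarantees in about a page without these tools, with the same norm and constants, and for all moment orders at once. One inequality shows that every individual sample backup is a contraction. Adding the tail of a convergent noise series to the error then turns the sampled iteration into a pathwise averaging recursion. The only convergence theorem we import is the one for $L^2$-bounded martingales.
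\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing two actions in distributional reinforcement learning (DRL) involves more than the law of each discounted return $Z^\pi(s,a)=\sum_{t\ge0}\gamma^tR_t$. For instance, the variance of $Z^\pi(s,a)-Z^\pi(s,\tilde a)$ depends on the mixed moment
\begin{equation}
\E\big[Z^\pi(s,a)\,Z^\pi(s,\tilde a)\big].
\end{equation}
\citet{kaya2026joint} introduced \textit{joint Markov decision processes} (JMDPs) to give such moments a meaning, and \textit{joint iterative policy evaluation} (JIPE-$n$) to compute them up to order $n$. Their main result has two parts:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item the \textit{dynamic programming} (DP) iteration converges at rate $\gamma$ to its unique fixed point, and the Bellman residual bounds the error (their Theorem 5.3),
\item the \textit{incremental} iteration converges almost surely to the same point (their Theorem 5.4).
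\end{enumerate}
They prove both parts for $n=2$ and state the extension to general $n$ without proof.

\textbf{Where the difficulty lies.} The first part follows from a contraction estimate for the expected backup. The second takes more work, since the sampling noise depends on the iterate and may grow with it. \citet{kaya2026joint} bound this growth and then invoke a convergence theorem for asynchronous stochastic approximation (SA). A complete version of their proof therefore includes the proof of that theorem, which must establish stability, average out the noise and handle the asynchrony.

\textbf{A direct route.} Their contraction estimate is already true before expectations are taken. We can therefore measure the noise at the true moments, where it is bounded by a constant, and stability becomes a one-line induction. The noise terms, multiplied by the step sizes, form a convergent series. Adding its tail to the error cancels the noise increments, and the remaining recursion shows that the upper limit $L$ of the error satisfies $L\le\gamma L$.

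\textbf{Contribution and scope.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We prove both parts for every $n$, with the original norm and constants, and without a case distinction between moment orders or types of coordinates.
\item We use no SA theorem, not even a scalar one. The initialization is arbitrary, and the step sizes and update order may depend on the past.
\item The contribution is the shorter argument. Its general devices are known and are credited in Section~\ref{sec:related}. We do not treat the separate function-approximation result in Appendix B of \citet{kaya2026joint}.
\end{itemize}

\section{Related Works}\label{sec:related}

\textbf{Moment-based evaluation and JMDPs.} Bellman equations for return moments go back to \citet{sobel}; see \citet{tamar} and \citet{bdr} for incremental methods. The model, operators and norm below are those of \citet{kaya2026joint}. At $n=2$, our contraction estimate is their calculation applied to one sample. \citet{kaya2026control} extend JMDPs to control and prove convergence of exact distributional and second-moment updates.

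\textbf{Asynchronous stochastic approximation.} The general theorems are due to \citet{jaakkola} and \citet{tsitsiklis}, and \citet{kaya2026joint} use the version in \citet{bdr}. The proof of \citet{tsitsiklis} obtains boundedness by rescaling, shows that an auxiliary noise recursion tends to zero, and inducts over shrinking error bounds. \citet{szepesvari} reduce convergence to that of a recursion whose target is frozen at the fixed point. \citet{wainwright} combines samplewise contraction with noise evaluated at the fixed point to analyze synchronous Q-learning. We borrow this decomposition, along with the inductive proof of boundedness known for Q-learning \citep{gosavi}.

\textbf{Elementary convergence proofs.} \citet{regehr} prove convergence of Q-learning from the action-replay process and a scalar Robbins--Monro theorem. The closest arguments to ours are those of \citet[Lemmas 2.2--2.4]{du}, who pair a deterministic averaging lemma with a separate lemma for the averaged noise, and \citet[Lemma 2]{belomestny}, who pass from martingale convergence to a uniform estimate for weighted noise sums. \citet{chandak} subtracts the averaged noise from the iterate to obtain finite-time bounds. We instead add the tail of the noise series. This is the classical perturbed-state device of SA; see \citet{delyon} and \citet{kushner}.

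In summary, these convergence proofs for contractive updates control a running average of the noise in one step and the error in another. The perturbed state makes the first step unnecessary, as Section~\ref{sec:compare} explains.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[JMDP \citep{kaya2026joint}]
A JMDP consists of finite sets $\Ss$ and $\A$ of states and actions, a discount $\gamma\in(0,1)$, and, for each state $s$, a law $\mathcal J(\cdot\mid s)$ on $([0,1]\times\Ss)^{\A}$. A draw from this law is a \textit{table}, listing a reward and a successor state for every action.
\end{definition}

Fix a stationary policy $\pi$ and an order $n\ge1$. Put $\X:=\Ss\times\A$, $\I_n:=\X\cup\X^2\cup\dots\cup\X^n$ and $[m]:=\{1,\dots,m\}$. A tuple $x\in\X^m$ has length $\abs x=m$, and $x_J$ is its subtuple at the positions $J\subseteq[m]$. A \textit{moment collection} is any function $M:\I_n\to\R$.

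\begin{definition}[Joint transition]\label{def:transition}
A joint transition $(R_j,X'_j)_{j\in[m]}$ at $x=((s_j,a_j))_{j\in[m]}$ is generated as follows. Draw one table for each distinct state in $x$, independently. Let $(R_j,S'_j)$ be the entry for $a_j$ in the table at $s_j$. Draw $A'_j\sim\pi(\cdot\mid S'_j)$ and set $X'_j:=(S'_j,A'_j)$. The action draws are independent given the tables, except that positions with the same pair $(s_j,a_j)$ share one draw.
\end{definition}

We use only two properties of this construction. The rewards lie in $[0,1]$, and the transitions are \textit{consistent}: for nonempty $J\subseteq[m]$, the subfamily $(R_j,X'_j)_{j\in J}$ is a joint transition at $x_J$. Consistency holds because deleting positions leaves the sampling rule for the others unchanged.

\begin{definition}[Joint return moments]
Starting from $x\in\X^m$, iterate joint transitions with fresh randomness, and let $Z_1,\dots,Z_m$ be the discounted returns of the $m$ branches. The true moment collection is
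\begin{equation}
M^\pi_n(x):=\E\Big[\prod_{j=1}^m Z_j\Big],\qquad x\in\X^m,\quad m\in[n].
\end{equation}
\end{definition}

For $n=2$, this is the pair $(\mu^\pi,\Sigma^\pi)$ of \citet{kaya2026joint}.

\begin{remark}
Definition~\ref{def:transition} follows their second-order sampling rule. Their Section 5.3, on higher orders, draws a separate next action at every position. That rule is also consistent, so all results below hold for it, provided the same rule defines the returns and the backups. The two rules agree when $\pi$ is deterministic.
\end{remark}

\section{Joint iterative policy evaluation}\label{sec:jipe}

We state one lemma about a single sample, followed by the two convergence theorems it yields. Appendix~\ref{app:proofs} contains the complete proofs.

\begin{definition}[$n$th-order joint Bellman operator]
Given a joint transition at $x\in\X^m$, the sample backup of a moment collection $M$ is
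\begin{equation}\label{eq:backup}
\hat T(M,x):=\sum_{J\subseteq[m]}\gamma^{\abs J}\Big(\prod_{j\notin J}R_j\Big)M(X'_J),
\qquad M(X'_\emptyset):=1.
\end{equation}
The joint Bellman operator is $(T^\pi_nM)(x):=\E[\hat T(M,x)]$.
\end{definition}

For $m=1$ and $m=2$, \eqref{eq:backup} gives the backups of JIPE-$2$,
\begin{equation}
\begin{gathered}
R_1+\gamma M(X'_1),\\
R_1R_2+\gamma R_1M(X'_2)+\gamma R_2M(X'_1)+\gamma^2M(X'_1,X'_2).
\end{gathered}
\end{equation}
Errors are measured in the norm of \citet{kaya2026joint}:
\begin{equation}
\norm M:=\max_{x\in\I_n}\frac{\abs{M(x)}}{\lambda^{\abs x-1}},\qquad \lambda:=\frac2{1-\gamma}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $x\in\X^m$ with $m\in[n]$, and put $C:=(1-\gamma)^{-n}$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\hat T(M^\pi_n,x)-M^\pi_n(x)$ has mean zero and absolute value at most $C$ almost surely.
\item For every realization of the joint transition and all moment collections $M,M'$,
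\begin{equation}\label{eq:sample}
\abs{\hat T(M,x)-\hat T(M',x)}\le\gamma\lambda^{m-1}\norm{M-M'}.
\end{equation}
\end{enumerate}
\end{lemma}

At second order, part (ii) amounts to the identity $2\gamma+\gamma^2\lambda=\gamma\lambda$. Averaging the lemma over the sample gives the DP guarantee.

\begin{theorem}\label{thm:dp}
The operator $T^\pi_n$ is a $\gamma$-contraction in $\norm{\,\cdot\,}$, and $M^\pi_n$ is its only fixed point. From any $M_0$, the iterates $M_{k+1}=T^\pi_nM_k$ satisfy
\begin{equation}\label{eq:rate}
\norm{M_k-M^\pi_n}\le\gamma^k\norm{M_0-M^\pi_n}.
\end{equation}
Every moment collection $M$ satisfies the residual bound
\begin{equation}\label{eq:residual}
\norm{M-M^\pi_n}\le\frac1{1-\gamma}\norm{M-T^\pi_nM}.
\end{equation}
\end{theorem}

\subsection{Incremental JIPE-\texorpdfstring{$n$}{n}}

Let $(\F_k)_{k\ge0}$ be a filtration, and let $M_0$ be $\F_0$-measurable. At time $k$, the learner chooses $\F_k$-measurable step sizes $\alpha_k(x)\in[0,1]$, with $\alpha_k(x)=0$ for the coordinates it leaves unchanged. For each $x$ with $\alpha_k(x)>0$, it observes an $\F_{k+1}$-measurable sample whose conditional law given $\F_k$ is that of a joint transition at $x$. With $\hat T_k$ denoting the resulting backup, it sets
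\begin{equation}\label{eq:inc}
M_{k+1}(x)=\big(1-\alpha_k(x)\big)M_k(x)+\alpha_k(x)\,\hat T_k(M_k,x).
\end{equation}
The algorithm of \citet{kaya2026joint} updates one coordinate at each time. Here several coordinates may be updated together, and their samples may be dependent, as when they are read from one table.

\begin{theorem}\label{thm:inc}
Suppose that, almost surely, every $x\in\I_n$ satisfies
\begin{equation}\label{eq:rm}
\sum_k\alpha_k(x)=\infty,\qquad\sum_k\alpha_k(x)^2<\infty.
\end{equation}
Then the iterates \eqref{eq:inc} satisfy $\norm{M_k-M^\pi_n}\to0$ almost surely.
\end{theorem}

\begin{remark}
As usual in asynchronous SA, the sums in \eqref{eq:rm} count the steps actually applied to $x$. The hypothesis of \citet[Theorem 5.4]{kaya2026joint} must be read in the same way. To see this, take one state, one action, zero rewards, $n=2$ and nominal step size $1/(k+2)$. Update the mean at the times $k=2^j$ and the second moment at all other times. Both coordinates are selected infinitely often, yet a mean initialized at $1$ tends to $\prod_j\big(1-\frac{1-\gamma}{2^j+2}\big)>0$, while its true value is $0$.
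\end{remark}

\subsection{Connection to earlier proofs}\label{sec:compare}

For Theorem~\ref{thm:dp}, the saving is modest. One estimate covers all orders, and Banach's theorem is not needed because the fixed point is already known. Most of the saving is in Theorem~\ref{thm:inc}, where three steps disappear.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textit{Noise growth and rescaling.} Our noise $\xi_k$ is evaluated at $M^\pi_n$ and bounded by $C$. This removes Lemma A.3 of \citet{kaya2026joint}, as well as the stability analysis that a general SA theorem needs for growing noise.
\item \textit{The averaged noise.} The elementary proofs in Section~\ref{sec:related} still prove or import a separate result about averages of the form $W_{k+1}=(1-\alpha_k)W_k+\alpha_k\xi_k$. We never form these averages. The algebraic identity \eqref{eq:shift} takes their place.
\item \textit{Induction over shrinking bounds.} A single comparison of upper limits replaces the sequence of error bounds and waiting times in the classical proof.
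\end{enumerate}

\section{Conclusion}

Both convergence guarantees for JIPE follow, at every order, from two facts about one sample backup: it is unbiased with bounded error at the true moments, and it is a contraction. The coupling across actions enters only through the consistency of joint transitions. The same proof therefore applies to any other consistent Markov coupling of the branches, including one that shares randomness across distinct states.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

We use one external result: a real martingale $(Y_k)$ with $\sup_k\E[Y_k^2]<\infty$ converges almost surely to a finite limit \citep[Section 12.1]{williams}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
(i) Write $Z_j=R_j+\gamma Z'_j$, where $Z'_j$ is the return of branch $j$ after the first transition $(R,X')$. Given that transition, consistency at each later step shows that the branches in $J$ evolve as the process started at $X'_J$. Thus $\E[\prod_{j\in J}Z'_j\mid R,X']=M^\pi_n(X'_J)$, and expanding $\prod_j(R_j+\gamma Z'_j)$ gives
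\begin{equation}
\hat T(M^\pi_n,x)=\E\Big[\prod_{j=1}^mZ_j\Bigm|R,X'\Big].
\end{equation}
The claim follows because $\prod_jZ_j$ lies in $[0,C]$ and has mean $M^\pi_n(x)$.

(ii) Put $q:=1+\gamma\lambda$, so that $1+q=\lambda$. The term $J=\emptyset$ of \eqref{eq:backup} cancels in the difference, and the rewards lie in $[0,1]$. Hence the left side of \eqref{eq:sample} is at most $\norm{M-M'}$ times
\[
\sum_{\emptyset\ne J\subseteq[m]}\gamma^{\abs J}\lambda^{\abs J-1}
=\frac{q^m-1}{\lambda}
=\gamma\sum_{j=0}^{m-1}q^j
\le\gamma(1+q)^{m-1}=\gamma\lambda^{m-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Taking expectations in Lemma~\ref{lem:sample} gives $T^\pi_nM^\pi_n=M^\pi_n$ and $\norm{T^\pi_nM-T^\pi_nM'}\le\gamma\norm{M-M'}$. Iterating with $M'=M^\pi_n$ proves \eqref{eq:rate}. The triangle inequality gives $\norm{M-M^\pi_n}\le\norm{M-T^\pi_nM}+\gamma\norm{M-M^\pi_n}$, which is \eqref{eq:residual}. Uniqueness is the case of zero residual.
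\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
Let $e_k:=M_k-M^\pi_n$. When $\alpha_k(x)>0$, use the sample drawn at time $k$ to define
\[
b_k(x):=\hat T_k(M_k,x)-\hat T_k(M^\pi_n,x),\qquad
\xi_k(x):=\hat T_k(M^\pi_n,x)-M^\pi_n(x).
\]
Otherwise set both to $0$. With products taken coordinatewise, \eqref{eq:inc} becomes
\begin{equation}\label{eq:error}
e_{k+1}=(1-\alpha_k)e_k+\alpha_k(b_k+\xi_k).
\end{equation}
By Lemma~\ref{lem:sample}, $\norm{b_k}\le\gamma\norm{e_k}$, $\abs{\xi_k(x)}\le C$ and $\E[\xi_k\mid\F_k]=0$. Each coordinate of \eqref{eq:error} is a convex combination, so $\norm{e_{k+1}}\le\max\{\norm{e_k},\gamma\norm{e_k}+C\}$. By induction, $\norm{e_k}\le\max\{\norm{e_0},C/(1-\gamma)\}$, and so $L:=\limsup_k\norm{e_k}$ is finite almost surely.

Each series $\sum_k\alpha_k(x)\xi_k(x)$ converges almost surely. Indeed, fix a positive integer $N$ and keep the $k$th term only if $\sum_{t\le k}\alpha_t(x)^2\le N$. This condition is $\F_k$-measurable, so the partial sums form a martingale with second moments at most $C^2N$, which converges. By \eqref{eq:rm}, almost surely some $N$ keeps every term.

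Fix a sample path on which these conclusions and \eqref{eq:rm} hold. The rest of the argument is deterministic. The tails $r_k:=\sum_{t\ge k}\alpha_t\xi_t$ tend to $0$ and satisfy $r_{k+1}=r_k-\alpha_k\xi_k$. Adding this identity to \eqref{eq:error}, we find that $u_k:=e_k+r_k$ obeys
\begin{equation}\label{eq:shift}
u_{k+1}=(1-\alpha_k)u_k+\alpha_k(b_k+r_k).
\end{equation}
Let $c>\gamma L$. There is a $K$ such that $\norm{b_k+r_k}\le c$ for all $k\ge K$. For these $k$, \eqref{eq:shift} shows that $d_k(x):=\abs{u_k(x)}/\lambda^{\abs x-1}-c$ satisfies $d_{k+1}(x)\le(1-\alpha_k(x))\,d_k(x)$. Since $\sum_t\alpha_t(x)=\infty$,
\begin{equation}
d_k(x)\le d_K(x)\prod_{t=K}^{k-1}\big(1-\alpha_t(x)\big)\longrightarrow0.
\end{equation}
As $\I_n$ is finite and $r_k\to0$, we obtain $L=\limsup_k\norm{u_k}\le c$. Letting $c\downarrow\gamma L$ gives $L\le\gamma L$, and hence $L=0$.
\end{proof}

\end{document}
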